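# How Much Computation Can Any Efficient Transformer Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse, recurrent and hybrid models aim to avoid the quadratic cost of attention. Known unconditional lower bounds for them restrict the memory, the attention pattern or the depth, so another design or a longer Chain-of-Thought (CoT) might always do better. We determine the best possible cost, up to logarithmic factors, for dynamic programming (DP) with a black-box transition function. This includes DP whose memory accesses depend on computed values. To every access structure, and every price $\gamma$ for a content-dependent read of the context, we attach a combinatorial quantity $P_\gamma$, its *prefetching cost*. For some transition function, every architecture needs cost $\Omega(P_\gamma)$, whatever its depth, width or CoT. Given the prefetching plan, one sparse attention pattern with occasional full-attention calls achieves $\tilde O(P_\gamma)$ for every transition function. In particular, the $L$-step DP problems on which efficient Transformers were previously shown to be quadratic have near-linear solutions. For unrestricted DP, any model with $o(L^2)$ ordinary operations needs $\Omega(L)$ content-dependent reads, which is the number a standard Transformer makes.

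## 1 Introduction

**Table 1.** Optimal cost over all architectures and all CoTs, up to logarithmic factors, for the worst transition function.

| Access structure | Input-independent wiring | Content-dependent reads at price $\gamma$ |
|---|---|---|
| Fixed in advance | $L$ | $L$ |
| Walk on a $k$-dimensional table | $L^{2-1/k}$ | $L\min\{\gamma,L^{1-1/k}\}$ |
| Scan with $J$ free reads among $m$ cells | $L+Jm$ | $L+J\min\{\gamma,m\}$ |
| Unrestricted | $L^2$ | $L\min\{\gamma,L\}$ |
| Any structure | $P_\infty$ | $P_\gamma$ |

A Transformer that reasons for $L$ steps spends $\Theta(L^2)$ operations on attention. Feng et al. (2023) modeled such reasoning as DP and showed that a standard Transformer of constant size can carry it out. Yang et al. (2024) asked whether efficient Transformers do it more cheaply. They proved that the Linear Transformer and a block-wise Sparse Transformer need hidden dimension $\tilde\Omega(\sqrt L)$, which restores the quadratic cost. They also identified locality as a sufficient condition for savings.

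Their work raises a question that no analysis of particular models can answer: *for a given reasoning task, what is the least computation that any architecture needs?* An answer must cover models not yet proposed. It must also let them reason in their own way and report only the result.

We first show that the quadratic barrier above belongs to the two architectures. Child et al. (2019) proposed a *strided* pattern alongside the block-wise one, with the same sparsity. A strided Transformer of constant size solves every DP problem considered by Yang et al. at cost $O(L\sqrt L)$, with the same output sequence and no locality assumption. More strides bring the cost down to $\tilde O(L)$.

These problems are cheap because their addresses are known in advance. In backtracking, graph search or program execution, the next address depends on the value just computed. We therefore let the next DP state depend on the data. Our main theorems show that the optimal cost is then governed by how often a cache must be reloaded when the future is uncertain. For input-independent wiring, this quantity is computable in polynomial time. Table 1 lists some of its values.

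The lower bound needs no complexity assumption, and it comes in two forms. One concerns an explicit multi-turn recall task. The other concerns a single prompt and a one-bit answer, and it uses a non-explicit transition function that the model may call at unit cost.

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log L$. A *word* is an element of $\Sigma=\{0,1\}^\lambda$, also read as an integer, where $10\log_2L\le\lambda=O(\log L)$. Throughout, $L$ is sufficiently large, and $K$ and $a\ge K+7$ are constants.

## 2 Related Work

**Expressiveness with CoT.** Transformers with CoT simulate circuits (Z. Li et al., 2024) and word RAMs (Y. Li et al., 2026). Like the former work, we store wiring in positional embeddings. The closest positive result is by Q. Li and Wang (2025). They simulate time-$t$, space-$s$ multitape Turing machines in $O(ts^\epsilon)$ steps using fixed geometric offsets. We treat arbitrary access structures and prove matching lower bounds.

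**Limits of efficient Transformers.** Bounds for recurrent models exploit their small state (Jelassi et al., 2024; Wen et al., 2025), and those of Yang et al. (2024) exploit a similar bottleneck. They do not apply to a model that retains access to its whole history. The bounds of Chen et al. (2024) for decoders, Ye et al. (2026) for hybrids and Ding (2026) for top-$k$ attention restrict the depth. Alman and Yu (2025) show that document similarity is hard for all subquadratic algorithms under a fine-grained conjecture. Saha et al. (2026) study the cost of evaluating a given Transformer.

**Oblivious simulation.** Our upper bound adapts the hierarchical buffers of Pippenger and Fischer (1979) and Goldreich and Ostrovsky (1996). Our routing uses the connection networks of Beneš (1965) and Thompson (1978). The exponent $2-1/k$ is familiar from on-line simulation of multidimensional tapes (Hennie, 1966). Here it arises for off-line circuits, as one case of a general formula.

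**Lower-bound techniques.** Cutting a computation into short segments goes back at least to Hong and Kung (1981). Alwen et al. (2017) use random functions to force sequential, unpredictable reads, and they bound memory summed over time. We count operations and leave storage free. To handle programs that depend on the random function, we use a multi-instance argument as in Chung et al. (2020).

## 3 Efficient Transformers and Their Cost

We use the log-precision autoregressive Transformer of Yang et al. (2024). It has $M$ residual blocks of hidden dimension $D$, each with causal softmax attention and a GeLU feed-forward network, and its positional embeddings are learnable. A token is a constant-length vector of integers of magnitude $L^{O(1)}$. The next token is obtained by rounding designated output coordinates.

**Strided Transformer.** Let $B\ge2$ and $B^r\ge L$, and number the positions from $0$. Position $i$ attends to
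$$\mathcal I_i=\{\,i-dB^k\ge0:\ 0\le d<B,\ 0\le k<r\,\}.$$
The total cost is $O(ML(rBD+D^2))$. The case $r=2$ is the strided pattern of Child et al. (2019).

**Arbitrary architectures.** A *program* is a sequence of gates connected by wires that carry words. Its input wires hold the prompt, and each gate has at most $a$ outputs. Fix a price $\gamma\in\{1,2,\dots\}\cup\{\infty\}$. There are two kinds of gates.

- A *local gate* reads at most $a$ fixed earlier wires and costs $1$.
- A *global gate* reads a fixed list of distinct earlier wires, possibly all of them, and has an enable wire. If the enable wire is nonzero, the gate applies its function and costs $\gamma$. Otherwise it outputs zeros and costs $1$.

A program with *budget* $C$ aborts if its cost would exceed $C$. A *library* is any set of at most $2^L$ gate functions. For example, it can contain all word constants, all floating-point operations, and attention heads of every relevant length.

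Unrolling the generation process turns a model into a program. Fixed sparse patterns, linear attention, state-space layers and convolutions use only local gates, with $O(1)$ gates per floating-point operation. Full attention can be unrolled in the same way. Alternatively, a content-dependent read (full attention, top-$k$ selection, hashing, or external retrieval) is one global gate per word returned. The price $\gamma$ is whatever that read costs, and $\gamma=\infty$ describes input-independent wiring. Depth, width, memory and CoT length are limited only by the total cost.

A *lookup* is the global gate that returns the latest earlier record with a given key. It is the only global gate in our construction.

## 4 The Optimal Cost of Reasoning Tasks

### 4.1 Problem formulation

Call a function of constantly many integers *easy* if, for every constant $c$, a constant-size GeLU MLP with weights of magnitude $L^{O(1)}$ approximates it on its domain within $L^{-c}$.

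**Fixed-order DP.** Such a problem specifies a sequence of $L$ tokens that starts with the prompt and continues by
$$o_i=f_i(c_i,o_{g_1(i)},\dots,o_{g_K(i)}),\qquad g_k(i)<i.$$
The positions $g_k(i)$ and the constant tokens $c_i$ do not depend on the prompt. Each $f_i$ comes from a constant-size list of easy functions. This includes the problems and the output format of Yang et al. (2024).

**Adaptive DP.** Let $L$ be a power of two. A *schema* is a directed graph whose states are nonzero words, arranged in layers $V_1=\{v_1\},V_2,\dots,V_L$. Edges join consecutive layers. Every state is reachable from $v_1$, and every state outside $V_L$ has a successor. State $v$ *touches* the cells $h_1(v),\dots,h_K(v)\in[L]$.

The prompt consists of a table $\mathsf{tab}\in\Sigma^L$, a word $y_0$, and inputs $s_1,\dots,s_L\in\Sigma^3$. Step $i$ computes
$$(\mathsf{dp}(i),y_i,v_{i+1})=f\big(v_i,y_{i-1},s_i,\mathsf{tab}[h_1(v_i)],\dots,\mathsf{tab}[h_K(v_i)]\big)$$
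and writes $\mathsf{dp}(i)$ into cell $h_1(v_i)$. The *transition function* $f$ is arbitrary, provided that it always chooses a successor of $v_i$. We set $v_{L+1}=0$, and $f$ returns zeros on non-states. The answer is $y_L$.

Programs may use $f$ as a local gate. This isolates the cost of supplying $f$ with its arguments, which is the job of attention. A standard Transformer does this with $K$ lookups per step and $O(L^2)$ operations in total.

**Definition 4.1 (Prefetching cost).** A *$(u,\mu)$-plan with $T$ labels* assigns to every state $v$ a label $\phi(v)\in\{0,\dots,T-1\}$ and a set $S(v)$ of at most $u$ cells, such that:

1. labels never increase along edges;
2. every path that starts at $v$ and has constant label touches at most $\mu$ distinct cells outside $S(v)$.

Let $T(u,\mu)$ be the least possible $T$. The prefetching cost is
$$P_\gamma=L+\max_u\ u\cdot T\big(u,\lfloor u/\gamma\rfloor\big),$$
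where $u$ ranges over the powers of two with $K\le u\le L$.

A plan reloads a cache of $u$ cells whenever the label drops, and it tolerates $\mu$ misses between reloads. Giving each layer its own label shows that $T(u,\mu)\le L$. Hence $L\le P_\gamma\le2L^2$.

### 4.2 Main results

We begin with fixed-order problems.

**Theorem 4.2.** *Let $B\ge2$, $B^r\ge L$ and $r=O(\log L)$. For every fixed-order DP, a strided Transformer with one head and with depth and hidden dimension $O(r^4)$ generates the correct sequence on all prompts.*

With $r=2$, the model has constant size and costs $O(L\sqrt L)$. Larger constants $r$ give $O(L^{1+1/r})$, and $B=2$ gives $\tilde O(L)$. The proof in Appendix B.1 routes all operands at once while moving every value only forward.

For adaptive DP, fix an optimal plan $(\phi_u,S_u)$ for each $u$ in Definition 4.1. Plans that attain $O(P_\gamma)$ serve equally well. The *planning gates* are the local gates that compute $h_k(v)$, compute $\phi_u(v)$, and test whether $j\in S_u(v)$. They do not depend on $f$ or on the prompt.

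**Theorem 4.3.** *For every schema and price $\gamma$, one program solves the DP for every transition function $f$. It uses $O(P_\gamma\log L/\gamma)$ lookups and $O(P_\gamma\log^4L)$ local gates. Each local gate is a constant, an arithmetic operation, a comparison, a selection, a planning gate, or $f$.*

*Suppose also that $f$ and the planning gates are easy or have Boolean circuits of polylogarithmic size. Then a strided Transformer with $B=2$ runs this program as its CoT, using $\tilde O(P_\gamma)$ operations plus one full-attention call per lookup.*

**Can another architecture do better?** We first answer this for an explicit task, the *dialogue* of a schema. Its prompt $x\in\Sigma^{2L}$ lists the initial table and the $L$ values to be written. A user holds a hidden path $v_1,\dots,v_L$. The model must report the contents $c_i\in\Sigma^K$ read at step $i$ before it learns $v_{i+1}$.

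Formally, the user keeps a counter $F$, initially $1$. A *turn gate* costs $1$ and submits a pair $(v,c)$. If $(v,c)=(v_j,c_j)$ for some $j\le\min(F,L)$, the pair is *accepted*: the gate returns $(1,v_{j+1})$, and $F$ increases by one if $j=F$. Otherwise the gate returns $(0,0)$. The dialogue is *completed* when $F=L+1$. Wrong attempts carry no further penalty.

**Theorem 4.4.** *Let $\epsilon=1/(20000a)$. For every schema and price $\gamma$ there is a distribution over paths with the following property. If $x$ is uniform and independent of the path, then every program with budget $\epsilon P_\gamma$ completes the dialogue with probability at most $0.04$. Its local and global gates may compute arbitrary functions.*

The proof extracts from the schema a sequence of random challenges, one for each reload that a plan cannot avoid. Once a challenge is revealed, the next few local gates read the same wires whichever challenge was drawn. If those gates and a few global gates could meet many different challenges, we could compress $x$.

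A model that sees the whole problem at once might reorder or batch its reads. Our main lower bound shows that this does not help. Its proof encrypts the user's side of the dialogue in the prompt, so that each step supplies the key to the next.

**Theorem 4.5.** *For every schema, price $\gamma$ and library, there are a transition function $f$ and a distribution over prompts with the following property. Every program built from the library and $f$, with budget $\epsilon P_\gamma/3$, finds the first bit of the answer with probability less than $2/3$.*

The wiring and the constants of the program may depend on $f$. The bound also covers sampled decoding, since the random choices can be fixed. For any library containing the gates of Theorem 4.3 other than $f$, we obtain
$$\Omega(P_\gamma)\ \le\ \max_f\ \min_{\text{correct programs}}\ \text{worst-case cost}\ \le\ O(P_\gamma\log^4L).$$

## 5 Which Tasks Allow a Saving?

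We now evaluate $P_\gamma$ on two families. Their plans use only integer arithmetic and interval tests, so their planning gates have circuits of polylogarithmic size. Proofs are in Appendix C.

### 5.1 A first example: walking through a table

Arrange the $L=n^k$ cells in a $k$-dimensional grid, for a constant $k$. Each step touches one cell and then changes each coordinate by at most one. A state records the step number and the cell. The case $k=1$ is a tape or a stack, and $k=2$ describes movement through a maze.

**Proposition 5.1.** *This schema has $P_\gamma=\Theta(L\min\{\gamma,L^{1-1/k}\})$.*

For $k\ge2$ there is a sharp threshold. With $\tilde O(L^{2-1/k})$ ordinary operations, no content-dependent read is needed. With $o(L^{2-1/k})$ ordinary operations, $\Omega(L)$ such reads are needed, by Theorem 4.5 with $\gamma=L^{1-1/k}$.

### 5.2 Predictability determines efficiency

Consider a scan in which step $i$ touches cell $i$. In addition, at most $J\le L-1$ of the steps after the first may read any one of the first $m$ cells. The computation decides when and where to make these *free reads*. A state records the step number, the addresses and the number of free reads left.

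**Proposition 5.2.** *This schema has $P_\gamma=\Theta(L+J\min\{\gamma,m\})$.*

Take $J=L-1$ and $m=\gamma=L$. Then every model with $o(L^2)$ ordinary operations needs $\Omega(L)$ content-dependent reads. On this schema the standard Transformer is therefore optimal, up to a constant factor, among all models with input-independent wiring.

Together with Theorem 4.2, this explains the role of locality. A distant read is cheap when its address is known early. Locality helps because it limits the set of addresses that might be requested. For input-independent wiring, the effect can be calculated for any schema.

**Proposition 5.3.** *$P_\infty$ and its optimal plans can be computed in time polynomial in the size of the schema.*

## 6 Limitations & Conclusion

**Limitations.** The characterization takes the worst transition function for each schema, and a particular function may have shortcuts. The function in Theorem 4.5 is not explicit. A quadratic bound for an explicit one would give a superlinear circuit lower bound for a problem in P, which is open. As in the general lower bound of Yang et al. (2024), our hard prompts have length $\Theta(L)$. The upper bound counts a planning gate as one operation, which understates its cost for a sufficiently irregular schema. Our Transformers use positional embeddings chosen for the task, and we make no claim about learning them.

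**Conclusion.** For black-box DP, prefetching cost determines the optimal computation over all architectures and CoTs, up to logarithmic factors. Strided attention with occasional full-attention calls attains it. Reasoning with addresses fixed in advance is nearly linear, while unrestricted reasoning needs either quadratic work or a linear number of content-dependent reads.

## A Technical Lemmas

### A.1 Known tools

**Lemma A.1 (From Feng et al., 2023).** *On inputs bounded by $Q$, a two-layer GeLU MLP of constant size with weights $\mathrm{poly}(Q,1/\eta)$ approximates each of the following within $\eta$: a fixed linear map, a product, and the selection that maps $(x,y,t)$ to $x$ if $t\ge1/2$ and to $y$ if $t\le-1/2$.*

In particular, comparison of integers is easy.

**Lemma A.2 (From Beneš, 1965).** *Every permutation of $\{0,\dots,B^k-1\}$ is a composition of $2k-1$ permutations, the $j$-th of which changes only base-$B$ digit number $|k-j|$.*

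**Lemma A.3 (From Batcher, 1968).** *A fixed network of $O(n\log^2n)$ compare-exchange operations sorts $n$ records.*

### A.2 Lemmas for routing

Consider an array of length $b=B^k$. In a *digit stage*, each entry copies an entry whose index differs from its own in at most one prescribed digit. The next lemma is the standard generalized connector (see Thompson, 1978).

**Lemma A.4.** *For every map $g$ of the index set to itself, $z\mapsto(z_{g(c)})_c$ is a composition of at most $5k$ digit stages. The prescribed digits do not depend on $g$.*

*Proof.* Permute the distinct requested values to the front, and list the targets in the order of the values they request. The $c$-th target in this list needs entry $\bar g(c)$, where $\bar g(0)=0$ and $\bar g$ has increments in $\{0,1\}$.

For $t=k,k-1,\dots,0$, hold the value for this target at the index whose digits below $t$ come from $\bar g(c)$ and whose other digits come from $c$. If $c$ and $c'$ share an index, then $|\bar g(c)-\bar g(c')|\le|c-c'|<B^t$ and $\bar g(c)\equiv\bar g(c')\pmod{B^t}$. So they need the same value. Each decrease of $t$ is therefore a digit stage.

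A final permutation puts the targets in place. Apply Lemma A.2 to the two permutations. ∎

A *register* holds one value at each sequence position. A *hop* creates a register $z'_i=z_{p(i)}$, for fixed positions $p(i)\in\mathcal I_i$. A *selection* creates a register by choosing between two registers according to a fixed bit at each position.

**Lemma A.5 (Causal routing).** *For every map $g$ with $0\le g(i)\le i$, the register $(z_{g(i)})_i$ can be obtained from $z$ by $O(r^4)$ hops and selections.*

*Proof.* **Jumps.** A common shift by less than $L$ takes at most $r$ hops, one per digit. Suppose each position $i$ wants to read at offset $\delta+d_iB^k$, where $\delta\ge0$ and $0\le d_i<cB$. For each $\alpha<c$, shift by $\delta+\alpha B^{k+1}$ and make one hop of stride $B^k$. Then select among the results. We call this a *jump*, and it takes $O(cr)$ operations. Values that would come from outside the sequence are never used, so shifts by $L$ or more are omitted.

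**Block maps.** For $1\le k<r$, cut the sequence into blocks of length $b=B^k$. Call the index of a position within its block its *column*. A digit stage on digit $t$, with its output placed one block later, uses offsets
$$b+dB^t=(b-B^{t+1})+(d+B)B^t,\qquad |d|<B.$$
It is thus a jump with $c=2$. By Lemma A.4, padded with identity stages, $O(r^2)$ operations apply an arbitrary map to each block and place the result exactly $5r$ blocks later. An incomplete last block causes no difficulty, because values move only forward.

**Scales.** One jump serves all targets with $i-g(i)<10rB$. Every other target satisfies $10rb\le i-g(i)<10rbB$ for some $b=B^k$ with $1\le k<r$. Fix this $k$. A target in block $J$ has its source in a block $J'$ with $10r\le J-J'\le10rB$. Split the distinct sources needed by each target block into two groups of size at most $\lceil b/2\rceil$.

Choose $r+9$ independent uniform permutations of every source block. This gives each source $r+9$ candidate columns. We claim that, for some choice, the sources in every group can be assigned distinct candidate columns.

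By Hall's theorem, a group fails only if some $j+1$ of its sources have all their candidates among $j$ columns, where $1\le j\le b/2$. This has probability at most
$$\sum_j\binom b{j+1}\binom bj\Big(\frac jb\Big)^{(r+9)(j+1)}\le\sum_j\Big(\frac jb\Big)^{(r+3)(j+1)}\le b^{-(r+2)}.$$
Here each binomial coefficient is at most $(b/j)^{3(j+1)}$, and $(j/b)^{j+1}\le j2^{-j}/b\le1/b$. There are at most $2L\le b^{r+1}$ groups, so the claim follows.

Now route in three steps.

1. Apply each of the $r+9$ families of permutations by a block map. The values of block $J'$ arrive in block $J'+5r$.
2. For each of the two groups, use jumps with $c=10r$ and selections to collect its sources in their assigned columns of block $J-5r$. The required offset is $(J-J'-10r)b\ge0$.
3. Apply a block map to each group, and select, to deliver the values to their targets in block $J$.

This takes $O(r^3)$ operations per scale and $O(r^4)$ in total. ∎

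### A.3 Lemmas for the lower bound

A *test* of a vector $x$ asks whether specified entries all equal specified words. An entry is *confirmed* once it occurs in a successful test.

**Lemma A.6.** *Let $x$ be a uniform vector of words. A deterministic algorithm making at most $Q$ tests confirms at least $\kappa$ distinct entries with probability at most $((Q+1)2^{-\lambda})^\kappa$.*

*Proof.* Stop once at least $\kappa$ entries are confirmed. Record the indices of the tests that confirmed a new entry. There are at most $\kappa$ such indices, so there are at most $(Q+1)^\kappa$ records.

The record determines the run. Indeed, any other test either involves only confirmed entries, so that its outcome is known, or it fails. Each record therefore fixes at least $\kappa$ entries of $x$ and has probability at most $2^{-\lambda\kappa}$. ∎

Fix $u\ge K$ and $\mu$. Let $W_0$ be the set of all states. Let $W_{k+1}$ consist of the states $v\in W_k$ with the following property: for every set $S$ of at most $u$ cells, some path from $v$ inside $W_k$ touches more than $\mu$ cells outside $S$.

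**Lemma A.7.** *$T=T(u,\mu)$ is the least $k$ with $W_k=\varnothing$. Moreover, $v_1\in W_{T-1}$.*

*Proof.* By induction, each $W_k$ is closed under predecessors, since a witnessing path can be extended backward. So every nonempty $W_k$ contains $v_1$.

Every plan has $\phi\ge k$ on $W_k$, again by induction. If some $v\in W_{k+1}$ had label $k$, then all paths from $v$ inside $W_k$ would have constant label. The set $S(v)$ would then contradict $v\in W_{k+1}$. Hence $W_T=\varnothing$.

Conversely, suppose $W_k=\varnothing$. Put $\phi(v)=\max\{j:v\in W_j\}$, and let $S(v)$ witness $v\notin W_{\phi(v)+1}$. This is a plan with $k$ labels. ∎

## B Proofs of the Theorems in Section 4

### B.1 Proof of Theorem 4.2

Position $i$ must produce $o_{i+1}$. Apply Lemma A.5 to each of the maps $i\mapsto g_k(i+1)$, using the identity where nothing is generated. Give each resulting operation its own Transformer block and fresh output coordinates.

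The positional embedding at $i$ stores $1$, $i$, $i^2$, the constant $c_{i+1}$ and the choice of $f_{i+1}$. It also stores the address $p(i)$ of each hop and the bit, as $\pm1$, of each selection. Thus $M,D=O(r^4)$.

**Routing blocks.** A hop uses the attention score
$$\beta\,(2p(i)j-j^2)=\beta p(i)^2-\beta(j-p(i))^2.$$
The total weight on positions other than $p(i)$ is at most $Le^{-\beta}$. So $\beta=O(\log L)$ gives any desired inverse-polynomial error. Selections use Lemma A.1. Scores and selection bits depend only on the positional embeddings, so errors accumulate additively across these blocks.

**Output blocks.** Constantly many further blocks evaluate all functions in the list and select $f_{i+1}$. These MLPs have polynomially bounded outputs and Lipschitz constants. Taking each earlier error to be $L^{-c}$, for a large constant $c$, makes the final error less than $1/2$. Precision $O(\log L)$ suffices for this. Rounding gives $o_{i+1}$ exactly, and induction on $i$ completes the proof. ∎

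### B.2 Proof of Theorem 4.3

The *levels* are $u=u_0,2u_0,\dots,L$, where $u_0$ is the least power of two with $u_0\ge K$. Let $T_u$ be the number of labels in the plan for level $u$. At level $L$, use one label and $S_L(v)=[L]$.

A *$u$-phase* is a maximal part of the executed path on which $\phi_u$ is constant. Let $v=v_i$ be the next state to be executed, and let $b_u$ be the first state of its $u$-phase. A cell is *$u$-wanted* if it belongs to $S_u(b_u)$ or has already been touched in this phase. At most $u+\lfloor u/\gamma\rfloor\le2u$ cells are $u$-wanted.

**Stored data.** A *record* consists of a cell, its content, and the last step that touched it (initially $0$). The program maintains:

- $i$, $v$, $y_{i-1}$, and each $b_u$ with its step number;
- for each level, a cache $\mathcal C_u$ with room for $2u$ records;
- for each level, a buffer $\mathcal Q_u$ of up to $u$ indexed inputs;
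- a log of records.

Initially $\mathcal C_L$ holds the whole table. The buffer $\mathcal Q_L$ always holds all inputs.

**Ticks.** At tick $t=0,1,\dots$ the program does the following.

1. Rebuild every level $u$ for which $u/u_0$ divides $t$, from largest to smallest.
   - Collect the records of $\mathcal C_{2u}$ (of $\mathcal C_L$ if $u=L$) and those logged in the last $2u$ ticks. Let $\mathcal C_u$ keep the newest collected record of each $u$-wanted cell.
   - If $u<L$, fill $\mathcal Q_u$ from $\mathcal Q_{2u}$ with those of $s_i,\dots,s_{i+u-1}$ that exist.
2. If $\gamma$ is finite and divides $t+1$, look up the $K$ cells of $v$ in the initial table and the log.
3. Execute step $i$ if both conditions below hold, and log the $K$ updated records. Otherwise log $K$ dummies.
   - (a) Every level has been rebuilt since its current phase began.
   - (b) The cells of $v$ are available from $\mathcal C_{u_0}$ or from this tick's lookups.

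After step $L$ the program keeps $y_L$ and executes nothing further. Conditional updates are made by selections, so the wiring is fixed.

**Correctness.** Every record of $\mathcal C_u$ is current when the level is rebuilt. By induction, the cache it is taken from was current at most $2u$ ticks earlier, and the collected log contains all later touches. Likewise, at most $u$ steps have been executed since $\mathcal Q_{2u}$ was filled, so it contains the required inputs. Level $u_0$ is rebuilt at every tick. Hence every executed step receives the correct arguments.

**Availability.** Suppose that (a) holds and that cell $j$ is wanted at every level. We show by downward induction that, for each $u$, either $j$ is in $\mathcal C_u$ or it has been touched since the last rebuild of level $u$. This is clear for $u=L$.

Let $u<L$, and assume that $j$ has not been touched since that rebuild. By (a), the rebuild took place in the current phase, so $j$ was already $u$-wanted then. The last rebuild of level $2u$ came no later. By induction, $j$ was in $\mathcal C_{2u}$ or was touched between the two rebuilds. In either case it was collected and kept.

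Taking $u=u_0$ gives $j\in\mathcal C_{u_0}$.

**Cost.** The start of a $u$-phase delays (a) by at most $u$ ticks. Once (a) holds, any further delay requires a cell of $v$ that is not $u$-wanted for some $u$. Executing $v$ then touches a new cell outside $S_u(b_u)$. This happens at most $\lfloor u/\gamma\rfloor$ times per $u$-phase, and each such delay lasts at most $\gamma$ ticks. It never happens if $\gamma=\infty$. Therefore
$$N=L+\sum_u2uT_u=O(P_\gamma\log L)$$
ticks suffice.

By Lemma A.3, rebuilding level $u$ takes a constant number of sorts and $O(u\log^2L)$ gates. It occurs $O(N/u)$ times. Summing over levels gives $O(N\log^3L)$ local gates. There are at most $KN/\gamma$ lookups.

**The Transformer.** Write each wire value as a CoT token. A gate with a small Boolean circuit expands into polylogarithmically many easy operations, since bits can be extracted by comparison and subtraction. Apart from lookups, the result is a fixed-order DP of length $N'=\tilde O(P_\gamma)$. Theorem 4.2 applies with $B=2$.

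For lookups, also write each initial or logged record as a token containing its cell $c$, the square $c^2$, and its content. All other tokens have $c=0$. To look up cell $j$, write $j$ as a token. At that position, a full-attention head in an additional first layer gives position $t$ the score
$$\beta\big(N'(2jc_t-c_t^2)+t\big).$$
The latest record of cell $j$ wins by at least $\beta$. With $\beta=O(\log L)$, its content is recovered exactly after rounding and is selected as the next token. ∎

### B.3 Proof of Theorem 4.4

Let $u$ attain the maximum in Definition 4.1. Put $\mu=\lfloor u/\gamma\rfloor$, $T=T(u,\mu)$ and $C=\epsilon P_\gamma\le L^2$.

Completing the dialogue takes at least $L$ turn gates. If $uT<2KL$, then $C<L$ and we are done. Otherwise, since $u,T\le L$, we have
$$u\ge2K,\qquad T\ge2,\qquad P_\gamma\le4u(T-1).$$

**The path distribution.** Let $\ell=\lceil u/(2(\mu+1))\rceil$. Then $\ell(\mu+1)\ge u/2$ and $\ell\le L$. Also $\ell/\gamma\le3/2$, because $\mu+1>u/\gamma$.

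For each $k$ and each $w\in W_{k+1}$, we construct $\ell$ paths from $w$ inside $W_k$, called *challenges*. Start with the set $S$ of cells touched by $w$. Choose a path that touches $\mu+1$ cells outside $S$, declare these cells *private* to it, add them to $S$, and repeat. Before each choice,
$$|S|\le K+(\ell-1)(\mu+1)\le u,$$
so the path exists. The private sets are disjoint and avoid the cells of $w$. In particular, every challenge has at least one edge.

By Lemma A.7, $w_0=v_1$ lies in $W_{T-1}$. In *round* $k=0,\dots,T-2$, follow a uniformly random challenge from $w_k\in W_{T-1-k}$ to its endpoint $w_{k+1}\in W_{T-2-k}$. After the last round, continue to layer $L$ in a fixed way.

**Quick rounds.** Set
$$\Delta=\frac{u}{2400a},\qquad\kappa=\lceil u/200\rceil.$$
Let $\tau_k$ be the index of the gate at which the step at $w_k$ is first accepted. Round $k$ is *quick* if $\tau_{k+1}$ exists and gates $\tau_k+1,\dots,\tau_{k+1}$ cost at most $\Delta$ in total. We claim that each round is quick with probability at most $0.02$.

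Fix the choices made before round $k$. The vector $x$ is still uniform. Before gate $\tau_k$, no reply depends on the path beyond $w_k$. So $x$ alone determines whether $\tau_k$ exists, its value, and all wires preceding that gate. It also determines which of the $\ell$ challenges would be quick.

**A tester.** We define an algorithm that tests $x$, given the following advice:

- a gate index $\tau\le C$;
- values for the wires preceding gate $\tau$ that gates $\tau+1,\dots,\tau+\lfloor\Delta\rfloor$ use as local inputs, turn inputs or enable wires;
- for each challenge, outputs for the first $\lfloor\Delta/\gamma\rfloor$ enabled global gates after $\tau$.

Besides $\tau$, the number of advice words is at most
$$a\Delta+\ell a\Delta/\gamma\le3a\Delta\le\kappa/4.$$

For each challenge in turn, the tester assumes that gate $\tau$ has just accepted the step at $w_k$, and it simulates the following gates. It stops when their cost would exceed $\Delta$ or the last state of the challenge is accepted. It evaluates local gates itself and takes the outputs of global gates from the advice.

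The tester knows the path up to the end of the challenge, and it tracks $F$. It therefore knows which entries of $x$ make up each relevant $c_j$, and it can simulate a turn gate with at most one test. In total it makes at most $\ell\Delta\le L^2$ tests.

Call $x$ *bad* if some advice makes the tester confirm at least $\kappa$ entries. Since $L^2+1\le2^{\lambda/2}$, Lemma A.6 and a union bound give
$$\Pr[x\text{ is bad}]\le C\,2^{\lambda\kappa/4}\,2^{-\lambda\kappa/2}\le L^2\,2^{-\lambda/4}\le0.01.$$

Suppose that at least $\ell/100$ challenges would be quick, and give the tester the true advice. It then sees every step of every quick challenge accepted. When a challenge first touches one of its private cells, that cell still holds the entry of $x$ that it held on arrival at $w_k$. Different cells hold entries with different indices. So the tester confirms at least $(\mu+1)\ell/100\ge u/200$ entries, and $x$ is bad.

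Hence, when $x$ is not bad, the random challenge is quick with probability less than $0.01$. This proves the claim.

**Conclusion.** We have $C\le\Delta(T-1)/2$, and different rounds occupy disjoint ranges of gates. If the dialogue is completed, at least half of the $T-1$ rounds are therefore quick. By Markov's inequality, this has probability at most $0.04$. ∎

### B.4 Proof of Theorem 4.5

Put $C=\epsilon P_\gamma/3$.

**The transition function.** Let $R:\Sigma^{K+2}\to\Sigma^2$ be a function. Write an input token as $(x',e')$, with $x'\in\Sigma$ and $e'\in\Sigma^2$. For a state $v$, define
$$f_R(v,y,(x',e'),c)=(x',y',v'),\qquad\text{where }(y',v')=e'\oplus R(v,y,c).$$
If $v'$ is not a successor of $v$, replace it by a fixed successor, or by $0$ in the last layer.

**The prompt distribution.** Draw the path and $x$ as in Theorem 4.4, and draw independent uniform words $y_0,\dots,y_L$. Put
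$$q_i=(v_i,y_{i-1},c_i),\qquad e_i=R(q_i)\oplus(y_i,v_{i+1}).$$
The prompt consists of the initial table from $x$, the word $y_0$, and the tokens $(x_i',e_i)$, where $x_i'$ is the $i$-th value to be written. On this prompt the DP follows the chosen path and answers $y_L$.

Fix a program with budget $C$, whose transition gates will be interpreted as $f_R$. Let $p(R)$ be its success probability. For uniform $R$ and $N=L^5$, we show that
$$\mathbb E_R\big[p(R)^N\big]\le0.6^N.\tag{1}$$

The left side is the probability that $N$ independent trials with the same $R$ all succeed. Run them in order, revealing $R$ only at the points $q_i$ and the points queried by the program. Condition on any history of earlier trials. Then $R$ is fixed on a set $Z$ of size at most $N(C+L)\le2L^7$ and is uniform elsewhere. It suffices to bound the success probability of the next trial by $0.6$.

**Resampling.** Each point of $Z$ can equal $q_i$ for at most one $i$, and only by matching $y_{i-1}$. So some $q_i$ lies in $Z$ with probability at most $|Z|2^{-\lambda}$.

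The points $q_i$ are distinct, since their states lie in different layers. Outside the event just bounded, the trial is therefore distributed as follows. Draw $R_0$ from the conditional distribution of $R$. Independently draw uniform $e_1,\dots,e_L$. Let $R$ agree with $R_0$, except that $R(q_i)=e_i\oplus(y_i,v_{i+1})$ for every $i$.

**The ideal run.** We compare the trial with a run that obtains values of $R$ from the user of the dialogue. A query $(v,y,c)$ with $v\in V_j$ is handled as follows.

1. If $y=y_{j-1}$, submit $(v,c)$ to the user. Otherwise submit a pair with the non-state $0$.
2. If the pair is accepted, answer $e_j\oplus(y_j,v_{j+1})$. Otherwise answer $R_0(v,y,c)$.

The two runs agree until the program queries some $q_j$ with $j>F$.

In the ideal run, a query from a layer $j>F$ is answered from $R_0$ whatever the outcome of the comparison. So, while the counter is $F$, the wires of the original program depend on $y_0,\dots,y_L$ only through $y_0,\dots,y_{F-1}$. The remaining words are still uniform. This has two consequences:

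- A query to $q_j$ with $j>F$ must guess $y_{j-1}$. The runs therefore differ with probability at most $C2^{-\lambda}$.
- If the dialogue is not completed, then $y_L$ is still uniform. The output is then correct with conditional probability at most $1/2$.

Now fix $R_0$, all $e_i$ and all $y_i$. They are independent of $x$ and the path, and we may build them into arbitrary gates. Each transition gate becomes a local gate, a turn gate, and a second local gate with at most $K+7\le a$ inputs. The ideal run is then a dialogue program with budget $3C=\epsilon P_\gamma$. By Theorem 4.4, it completes the dialogue with probability at most $0.04$.

The conditional success probability of the trial is thus at most
$$\tfrac12+0.04+(C+|Z|)2^{-\lambda}\le0.6,$$
which proves (1).

**One function for all programs.** By (1) and Markov's inequality, $\Pr_R[p(R)\ge2/3]\le0.9^N$.

A program that does not always abort has at most $C\le L^2$ gates and $O(L^2)$ wires. Each gate is described by $O(L)$ bits for its function and $O(L^2\log L)$ bits for its wiring. So there are $2^{O(L^4\log L)}$ such programs. Since $N=L^5$, a union bound gives an $R$ with $p(R)<2/3$ for all of them. Take $f=f_R$. ∎

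## C Proofs of the Propositions in Section 5

Throughout, $\mu=\lfloor u/\gamma\rfloor$, and $i$ denotes the layer of a state.

### C.1 Proof of Proposition 5.1

**Upper bound.** Let $t=\lfloor(u^{1/k}+1)/2\rfloor$. Let $S(v)$ consist of the cells within $\ell_\infty$-distance $t-1$ of the current cell, so that $|S(v)|\le(2t-1)^k\le u$. Use the label $\lfloor(L-i)/(t+\mu)\rfloor$.

A path with constant label has at most $t+\mu$ states, and its first $t$ states stay in $S(v)$. So this is a plan. Since $t+\mu\ge\max\{u^{1/k}/3,\ u/\gamma\}$, we get
$$uT(u,\mu)\le L+L\min\{3u^{1-1/k},\gamma\}.$$

**Lower bound.** If $k=1$ or $\gamma=1$, use $P_\gamma\ge L$. Otherwise let $u$ be the largest power of two with $u\le L/2$ and $u^{1-1/k}\le\gamma/2$. Put $t=\lceil(2u)^{1/k}\rceil\le n$. Then $\mu\le u^{1/k}/2<t/2$.

Fix a plan and a state $v$. A cube of side $t$ containing the current cell has at least $2u$ cells. So some axis-parallel line of the cube has at least $t/2>\mu$ cells outside $S(v)$. The walk can reach and traverse this line within $2t$ steps, which forces the label to drop.

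Repeating this gives $T(u,\mu)\ge L/(2t)$. Hence
$$P_\gamma=\Omega(Lu^{1-1/k})=\Omega(L\min\{\gamma,L^{1-1/k}\}).\qquad∎$$

### C.2 Proof of Proposition 5.2

**Upper bound.** Here $K=2$, so $u\ge2$.

If $u\ge2m$, let $S(v)$ contain the first $m$ cells and the $u/2$ cells starting at $i$. Use the label $\lfloor2(L-i)/u\rfloor$. This gives $uT=O(L)$.

If $u<2m$, let $S(v)$ contain the $u/2$ cells starting at $i$ and the other address of $v$. With $b$ free reads left, use the label
$$\lfloor2(L-i)/u\rfloor+\lfloor b/(\mu+1)\rfloor.$$
Both terms are non-increasing, so both are constant on a path with constant label. Such a path makes at most $\mu$ further free reads. Hence
$$uT=O\big(L+Ju/(\mu+1)\big)=O(L+J\min\{\gamma,m\}).$$

**Lower bound.** If $\min\{\gamma,m\}\le2$, use $P_\gamma\ge L$. Otherwise let $u$ be the largest power of two strictly below $\min\{\gamma,m\}$, so that $\mu=0$.

A state outside the last layer with a free read left has a successor that reads a cell outside $S(v)$. That successor must have a smaller label. Doing this $J$ times gives $T(u,0)\ge J+1$. Hence $P_\gamma\ge L+J\min\{\gamma,m\}/2$. ∎

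### C.3 Proof of Proposition 5.3

For $\mu=0$, a state $v\in W_k$ belongs to $W_{k+1}$ exactly when the states reachable from it inside $W_k$ together touch more than $u$ cells. A graph search decides this. By Lemma A.7 and its proof, at most $L$ iterations yield $T(u,0)$ and an optimal plan. Repeat for each of the $O(\log L)$ values of $u$. ∎
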